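# Shortlists for the α-leximax relation: lower bounds for the robust 1-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic α-robust solution, in the sense of Kalaï, Aloulou, Vallin and Vanderpooten, is beaten by no other solution in the α-leximax relation. Such a solution need not exist. We study how far this can be remedied by recommending a *shortlist*, that is, a set of solutions whose members are not all beaten by one challenger. For the 1-median problem with $q$ scenarios of nonnegative node weights, the worst-case size of a smallest shortlist is $\Theta(\log q)$ on trees and lies between $q/2$ and $q$ on general networks. On networks with $n$ nodes it is $\Theta(\min\{q,\log nq\})$. If a challenger must win by more than a second threshold $\beta\ge\alpha$, the worst case on networks of unrestricted size becomes $\Theta(q^{1/\lfloor\beta/\alpha\rfloor})$. All these bounds hold for costs and for regrets.

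**Keywords.** Robustness, 1-median location problem, lexicographic semiorder, dominating set, lower bounds.

**Mathematics Subject Classification.** 90B50, 90B80, 05C20.

## 1. Introduction

Kalaï, Aloulou, Vallin and Vanderpooten [8] compare two solutions by sorting their scenario costs from worst to best and looking for the first gap larger than a tolerance $\alpha$. They call a solution *lexicographic α-robust* when each of its sorted costs is within $\alpha$ of the best possible value. For the 1-median problem they compute the set $A(\alpha)$ of these solutions in polynomial time. When $A(\alpha)$ is empty, the method makes no recommendation at the chosen tolerance.

One would like to improve the method so that it always returns a few sites, with the guarantee that no other site is preferred to all of them. A single robust solution gives this guarantee. We show that no bounded number of sites can give it in general, even on a path with four nodes. We also determine, up to constant factors, how many sites are needed. With $q$ scenarios, the answer is logarithmic in $q$ on trees and linear in $q$ on general networks.

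One may then ask more of a challenger, by requiring it to win by more than a threshold $\beta\ge\alpha$. On general networks, the worst case then falls in steps. It has order $q$ for $\beta<2\alpha$, order $\sqrt q$ for $2\alpha\le\beta<3\alpha$, order $q^{1/3}$ for $3\alpha\le\beta<4\alpha$, and so on.

Section 2 recalls the model and related work. Section 3 defines shortlists and bounds their size for arbitrary problems. Sections 4 and 5 treat the 1-median problem on trees and on general graphs. Section 6 lists the questions left open.

## 2. Literature review

Let $G=(V,E)$ be a simple connected graph with $n$ nodes, $m$ edges and positive edge lengths. A solution is any point of $G$, at a node or inside an edge. Each of $q$ scenarios $s$ assigns weights $w_i^s\ge0$ to the nodes $v_i$. The cost of a point $x$ is

$$C^s(x)=\sum_{i=1}^n w_i^s\,d(x,v_i),$$

and its regret is $C^s(x)-\min_y C^s(y)$. Unless we distinguish them, $C^s$ stands for either function. It is piecewise linear, concave along each edge, and convex along each path when $G$ is a tree, because each $d(\cdot,v_i)$ has these properties.

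Let $\hat C^k(x)$ be the $k$th largest cost of $x$. We call $k$ a *rank* and $\hat C(x)$ the *disutility vector* of $x$. The robust set of [8] is

$$A(\alpha)=\{x:\ \hat C^k(x)\le \min_y\hat C^k(y)+\alpha\ \text{ for all }k\}.$$

It is computed there in $O(nq^3)$ time on trees and $O(mnq^3)$ time on networks.

The α-leximax relation is a lexicographic semiorder, and Tversky [12] showed that such relations can have cycles. Manzini and Mariotti [9] avoid this difficulty by filtering the alternatives one criterion at a time. We use the same filter in Section 3.2. Henzinger *et al.* [7] define *significant tradeoff leximax* solutions, which correspond to the unbeaten solutions of the two-threshold relation used below, and they observe that these may not exist. If no loss is tolerated at earlier ranks, the relation becomes a partial order, studied by Hartman *et al.* [6].

Recommending a set that outranks all the other alternatives goes back to Roy's ELECTRE method [11]. Gupta *et al.* [5] study small portfolios of solutions with a different aim, namely approximating every norm in a given class.

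The closest quantitative results concern dominating sets in tournaments. Erdős [4] proved that, for each $t$, some tournament on $O(t^22^t)$ vertices has no dominating set of size $t$. Alon *et al.* [1] showed that the largest domination number of a majority tournament of $2k-1$ linear orders is $\Omega(k/\log k)$ and $O(k\log k)$. We know of no corresponding study for the α-leximax relation or for robust location.

## 3. Shortlists for the α-leximax relation

### 3.1. Definitions

Let $X$ be a nonempty compact set of solutions with $q$ continuous cost functions. Finite sets and networks are examples. We abbreviate $\hat C^k(x)$ to $x_k$. Throughout, $0<\alpha\le\beta$ and $j=\lfloor\beta/\alpha\rfloor$.

**Definition 3.1.** Solution $y$ *beats* solution $x$, written $y\succ x$, if there is a rank $k$ such that

$$y_k<x_k-\beta\qquad\text{and}\qquad y_h\le x_h+\alpha\ \text{ for all }h<k.$$

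We call $k$ a *winning rank*.

For $\beta=\alpha$, this says that the first gap larger than $\alpha$ favors $y$. It is then exactly the relation $\succ^\alpha_{lex}$ of [8].

**Definition 3.2.** A nonempty set $D\subseteq X$ is a *shortlist* if no solution beats every member of $D$. The least size of a shortlist is denoted by $\gamma(X)$.

The following facts are immediate.

- The relation $\succ$ is asymmetric.
- It is monotone: $y\succ x$ remains true if costs of $y$ decrease or costs of $x$ increase.
- A shortlist remains one when $\beta$ increases.
- Each member of $A(\alpha)$ is a shortlist by itself.

**Example.** Take one edge of length 3, with weight scenarios $(4,3)$ and $(0,3)$, and let $\alpha=\beta=1$. The point at position $\tau$ has costs $(9+\tau,\,9-3\tau)$. It is beaten by the point $\tau+1$ if $\tau\le2$, and by the point $0$ if $\tau>1$. So no single point suffices, but $\{0,1\}$ is a shortlist.

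We also apply both definitions to finite sets $Z$ of unsorted vectors. Adding suitable constants to the coordinates makes all these vectors sorted and nonnegative, and does not change the relation. Appending constant coordinates does not change it either. Since costs can be rescaled, only the ratio $\beta/\alpha$ matters in worst-case bounds.

**Property 3.1.** *Let $\iota:Z\to X$ and $\pi:X\to Z$ satisfy, for all $z\in Z$ and $x\in X$,*

$$\text{(a)}\ \ z\succ\pi(x)\Rightarrow\iota(z)\succ x,\qquad\qquad\text{(b)}\ \ x\succ\iota(z)\Rightarrow\pi(x)\succ z.$$

*Then both maps send shortlists to shortlists, and $\gamma(X)=\gamma(Z)$.*

*Proof.* If $z$ beats all of $\pi(D)$, then $\iota(z)$ beats all of $D$. If $x$ beats all of $\iota(D')$, then $\pi(x)$ beats all of $D'$. □

### 3.2. Upper bounds

Put $X_0=X$ and, for $k=1,\dots,q$,

$$b_k=\min_{x\in X_{k-1}}x_k,\qquad X_k=\{x\in X_{k-1}:x_k\le b_k+\beta\}.$$

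Two members of $X_k$ differ by at most $\beta$ at each rank up to $k$. Hence none of these ranks is a winning rank between them.

Say that $x$ *covers rank $k$ at depth $i$* if $x\in X_{k-1}$ and $x_k\le b_k+i\alpha$. Every rank is covered at depth 0 by a solution attaining $b_k$. The next lemma shows that a successful challenger covers everything its opponents cover, at one more unit of depth.

**Lemma 3.1.** *Suppose that each of the ranks $1,\dots,k$ is covered at depth $j-1$ by some member of $D$.*

*(i) If $y$ beats all of $D$, then $y\in X_k$. Moreover, if a member of $D$ covers a rank $h\le k$ at depth $i$, then $y$ covers it at depth $i+1$.*

*(ii) If $k=q$, then $D$ is a shortlist.*

*Proof.* (i) Assume inductively that $y\in X_{h-1}$, and let $x\in D$ cover rank $h$ at depth $i$. Both solutions lie in $X_{h-1}$, so a winning rank of $y$ against $x$ is at least $h$. Therefore

$$y_h\le x_h+\alpha\le b_h+(i+1)\alpha.$$

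Taking $i=j-1$ gives $y_h\le b_h+\beta$, so $y\in X_h$.

(ii) A solution beating all of $D$ would lie in $X_q$ by (i). The member covering rank $q$ also lies in $X_q$, so there would be no winning rank against it. □

**Lemma 3.2.** *We have $\gamma(X)\le q$ and $\gamma(X)\le2\lceil q^{1/j}\rceil$.*

*Proof.* For the first bound, cover each rank at depth 0 and apply Lemma 3.1(ii).

For the second, let $p=\lceil q^{1/j}\rceil$ and suppose that $\gamma(X)>2p$. We claim that, for $0\le i\le j-1$, every interval $I=\{a,\dots,k\}$ of at most $p^i$ ranks is covered at depth $i$ by a single solution.

We use induction on $k$ and, for fixed $k$, on $i$. The case $i=0$ is clear. For $i\ge1$:

- split $I$ into at most $p$ intervals of size at most $p^{i-1}$, and cover each at depth $i-1$ by one solution;
- split $\{1,\dots,a-1\}$ into at most $p$ intervals of size at most $p^{j-1}$, and cover each at depth $j-1$ by one solution.

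The induction hypothesis applies to the second group because its intervals end before $k$. We have chosen at most $2p$ solutions, so some $y$ beats them all. By Lemma 3.1(i), $y$ covers $I$ at depth $i$. This proves the claim.

By the claim, at most $p$ solutions cover all $q\le p^j$ ranks at depth $j-1$. They form a shortlist by Lemma 3.1(ii), which contradicts $\gamma(X)>2p$. □

### 3.3. Lower bounds

In the first construction, each vector can win at only a few coordinates and can lose at many. This idea is in the spirit of the lower bound in [1]. The lexicographic order lets a challenger ignore the opponents it has already beaten, so successive blocks of coordinates can shrink geometrically.

**Lemma 3.3.** *For $\alpha=1$ and every $q$, some $Z\subseteq\{0,\dots,j+1\}^q$ has $\gamma(Z)\ge q^{1/j}/8$.*

*Proof.* The claim is trivial if $q<4\cdot2^j$. Otherwise, let $h\ge1$ be the largest integer with $4\cdot2^{hj}\le q$. Then $2^h>\frac12(q/4)^{1/j}\ge q^{1/j}/8$.

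For $p=2^h,2^{h-1},\dots,2$, in this order, take a block of $2p^j$ coordinates. The blocks use at most $4\cdot2^{hj}\le q$ coordinates, and we set any others to zero. Let $Z$ consist of all vectors such that

$$\text{block $p$ has at most $p^v$ entries that are $\le v$,}\qquad v=0,\dots,j. \tag{3.1}$$

In particular, at least half of the entries of each block equal $j+1$.

Let $D\subseteq Z$ have fewer than $2^h$ members. We build a vector $y\in Z$ beating them all, block by block. On entering block $p$, we have a set $U\subseteq D$ with three properties:

- $|U|\le p-1$;
- the members outside $U$ are already beaten;
- $y_k\le x_k+1$ for all $x\in U$ and all earlier coordinates $k$.

Initially $U=D$. By averaging, the block has a coordinate $k^*$ at which at least half of the members of $U$ have the entry $j+1$. Set $y_{k^*}=0$. At the other coordinates of the block, set

$$y_k=\min\Big\{j+1,\ 1+\min_{x\in U}x_k\Big\},$$

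with $y_k=j+1$ if $U$ is empty.

This block of $y$ has one zero. For $1\le v\le j$, it has at most $1+(p-1)p^{v-1}\le p^v$ entries that are $\le v$. So (3.1) holds.

Throughout the block, $y_k\le x_k+1$ for all $x\in U$. Since $\beta<j+1$, every $x\in U$ with $x_{k^*}=j+1$ is now beaten. At most $p/2-1$ members remain in $U$, and after the last block none remains. Hence $\gamma(Z)\ge2^h$. □

The relation $\succ$ has no cycle of length at most $j+1$, as one sees by summing the differences around a cycle at its smallest winning rank. So Lemma 3.3 also gives digraphs of large girth in which all small sets have a common in-neighbor. Their existence was first proved by Anbalagan *et al.* [2], using additive number theory.

For the relation of [8], a second construction comes within a factor 2 of the upper bound.

**Lemma 3.4.** *If $\beta=\alpha$, some finite $Z\subset\mathbb R^q$ has $\gamma(Z)\ge\lceil q/2\rceil$.*

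*Proof.* We may assume $q\ge3$. Let $t=\lfloor(q-1)/2\rfloor$ and rescale so that $\alpha=2t$. The set $Z$ has one vector for each choice of a *stopping time* $\theta\in\{0,\dots,t\}$ and *codes* $c_1,\dots,c_t\in\{0,\dots,t\}$. The vector consists of $t$ *rounds* of two coordinates each, followed by the coordinate $2\alpha\theta$. Round $r$ equals

$$(\alpha+2c_r,\ -2c_r-1)\ \text{ if }r\le\theta\ \ (\textit{active}),\qquad(2c_r,\ \alpha-2c_r)\ \text{ if }r>\theta\ \ (\textit{passive}).$$

Two vectors in the same mode differ by at most $\alpha$ in a round, so the round is tied. Now compare an active vector with code $v$ and a passive vector with code $u$. In the first coordinate, the active vector is larger by $\alpha+2(v-u)\ge0$. In the second, it is smaller by $\alpha+2(v-u)+1$. Thus the passive vector wins the round if $u<v$, the active vector wins if $u=v$, and the round is tied if $u>v$.

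Given $D\subseteq Z$ with $|D|\le t$, we build $y$ round by round. Call a member of $D$ *undecided* if all its rounds against $y$ so far are tied. As long as some undecided member is passive in the current round, make $y$ active, with the least code among these passive members. Then $y$ beats at least one undecided member and loses to none. If this happens $t$ times, $y$ beats all of $D$.

Otherwise, let $r$ be the first round in which no undecided member is passive. Every undecided member then has stopping time at least $r$. Give $y$ the stopping time $r-1$. In each remaining round, give it a code that no member of $D$ uses in that round. Then $y$ loses no further round, and it beats the members still undecided at the last coordinate. Hence $\gamma(Z)\ge t+1=\lceil q/2\rceil$. □

### 3.4. The worst-case size of a shortlist

**Theorem 3.1.** *Let $0<\alpha\le\beta$ and $j=\lfloor\beta/\alpha\rfloor$. The largest value $\Gamma$ of $\gamma(X)$ over all problems with $q$ scenarios satisfies*

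$$\tfrac18\,q^{1/j}\ \le\ \Gamma\ \le\ 2\lceil q^{1/j}\rceil.$$

*If $\beta=\alpha$, then $\lceil q/2\rceil\le\Gamma\le q$. The lower bounds hold with $X$ finite.*

*Proof.* Combine Lemmas 3.2, 3.3 and 3.4. □

In particular, four solutions suffice when $j\ge\log_2q$. Conversely, any bound independent of $q$ requires $\beta/\alpha=\Omega(\log q)$.

## 4. Shortlists for the 1-median problem on a tree

### 4.1. A logarithmic upper bound

In this subsection $\beta=\alpha$. We first handle finitely many challengers by random sampling. A direct passage to the limit fails, because the relation is discontinuous at gaps of exactly $\alpha$. The following lemma, proved in the Appendix, handles the challengers that escape.

A *ray* is a map $\tau\mapsto a(\tau)\in X$, defined for small $\tau\ge0$, along which the disutility vector is affine. Constant maps are allowed.

**Lemma 4.1.** *For any $N\ge1$ rays, there are $\eta>0$ and a set $D'$ of at most $2+2\log_2N$ points on these rays with the following property. No point $a(\tau)$ of one of the rays with $0<\tau<\eta$ beats all of $D'$.*

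We state the next lemma for any network, since it is used again in Section 5. Its first part combines an optimal mixed strategy, as in [1], with a counting argument in the style of Clarkson and Shor [3].

**Lemma 4.2.** *Let $P$ be a union of $M$ paths of a network, along each of which every $C^s$ is convex or concave. Then there is a set $D\subseteq P$ of size $O(\log(2Mq))$ such that no point of $P$ beats all of $D$.*

*Proof.* For fixed $x$, whether $y\succ x$ depends only on which of the $2q^2$ conditions

$$C^s(y)<x_k-\alpha,\qquad C^s(y)\le x_k+\alpha\qquad(1\le s,k\le q)$$

hold. On each path, each condition or its negation defines an interval. So $t$ solutions cut a path into at most $8tq^2+1$ *cells* (points or intervals), on each of which the set of beaten solutions is constant. With $K=9Mq^2$, there are at most $tK$ cells in all. Fix $t=O(\log K)$ such that $tK2^{1-t}<1$.

*Finitely many challengers.* Let $F\subseteq P$ be finite and nonempty. Consider the zero-sum game on $F$ with payoff $1$ for beating the opponent, $-1$ for being beaten, and $0$ otherwise. It is symmetric, so its value is zero. An optimal strategy $\mu$ therefore satisfies $\mu\{x:y\succ x\}\le\frac12$ for every $y\in F$. Draw $x^1,\dots,x^t$ independently from $\mu$.

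Orient each path. Let $E(x)$ consist of the first point of $F$ in each cell defined by the single solution $x$. Then $|E(x)|\le K$.

Suppose that some point of $F$ beats the whole sample, and let $y$ be the first such point on one of the paths. Either $y$ is the first point of $F$ on that path, or its predecessor in $F$ fails to beat some $x^l$. In both cases, $y\in E(x^l)$ for some $l$.

Given $x^l$, each point of $E(x^l)$ beats the other $t-1$ sample points with probability at most $2^{1-t}$. So the sample is beaten with probability at most $tK2^{1-t}<1$. Hence there is a set of at most $t$ points that no point of $F$ beats entirely.

*All challengers.* For $\nu=1,2,\dots$, apply this to a set $F_\nu$ of points spaced at most $1/\nu$ apart along every path, including its ends. Let $D_\nu$ be the resulting set. Call a cell of $D_\nu$ *bad* if its points beat all of $D_\nu$. A bad cell avoids $F_\nu$, so its length is at most $1/\nu$.

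After passing to a subsequence, the number of bad cells is a constant $r\le tK$. We may also assume that the $l$th bad cell lies on a fixed path and converges to a point $u_l$ of it. If $r=0$ we are done.

Otherwise take, for each $l$, the constant ray at $u_l$ and the at most two rays leaving $u_l$ along its path. These are rays because $\hat C$ is piecewise linear. Lemma 4.1 gives $\eta$ and a set $D'\subseteq P$ of size $O(\log tK)$. For large $\nu$, each bad cell lies within distance less than $\eta$ of its limit point along its path. No point of $P$ then beats all of $D_\nu\cup D'$. □

**Lemma 4.3.** *On a tree, $\gamma=O(\log 2q)$, whatever the number of nodes.*

*Proof.* Choose a median $u_s$ for each scenario $s$. Let $P$ be the subtree formed by the $q$ paths from $u_1$ to the points $u_s$, and take $D$ from Lemma 4.2.

Let $y$ be any point of the tree and $y'$ the nearest point of $P$. For every $s$, the point $y'$ lies on the path from $y$ to $u_s$, so convexity gives $C^s(y')\le C^s(y)$. If $y$ beat all of $D$, then so would $y'$. Thus $D$ is a shortlist. □

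### 4.2. Encoding a tournament on one edge

**Lemma 4.4.** *Let $\alpha\le\beta<2\alpha$ and let $H$ be a tournament on $\{1,\dots,N\}$. There is a 1-median instance with at most $12N^3$ scenarios for which $\gamma$ equals the domination number of $H$. The tree is a single edge for costs, and a path with four nodes for regrets.*

*Proof.* Rescale so that $1+3\varepsilon<\alpha\le\beta<2-3\varepsilon$ for some $\varepsilon>0$. Define $Z=\{z^1,\dots,z^N\}\subseteq\{0,1,2\}^N$ by

$$z^i_l=0\ \text{ if }l=i,\qquad z^i_l=2\ \text{ if }l\to i\text{ in }H,\qquad z^i_l=1\ \text{ otherwise.}$$

If $l\to i$, then $z^l$ and $z^i$ differ by 2 at coordinate $l$ and by at most 1 elsewhere. So $z^l\succ z^i$ exactly when $l\to i$, and $\gamma(Z)$ is the domination number of $H$.

*Step 1: one family of lines for each coordinate.* Identify the edge with $J=[\frac12,N+\frac12]$. Family $l$ consists of:

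- the two lines $z^i_l\pm4(\tau-i)$, for each $i$ with $z^i_l\le1$;
- the horizontal lines at heights $2+r/N$ and $-r/N$, for $r=0,\dots,4N^2$.

On $J$, all values lie in $[-4N,4N+2]$. Call $z^i_l+4|\tau-i|$ and $2+r/N$ the *upper* values. Call $z^i_l-4|\tau-i|$ and $-r/N$ the *lower* values.

Every upper value is at least every lower value. For values coming from distinct indices $i,i'$, this follows from $4|\tau-i|+4|\tau-i'|\ge4$. The other cases are immediate.

If $|\tau-i|\le\frac12$, the upper values from all other indices are at least 2. The smallest upper value is therefore

$$f_l(\tau)=\min\{2,\ z^i_l+4|\tau-i|\}. \tag{4.1}$$

In particular, $f_l(i)=z^i_l\le f_l(\tau)$.

*Step 2: every other sorted value of the family varies by at most 1 on $J$.* Consider the $r$th smallest upper value, where $r\ge2$. It lies in $[2,4N+2]$. Suppose that it equals $a$ at $\tau$ and $a'>a+1$ at $\tau'$.

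At most $N$ upper values are not horizontal, so at least $r-N$ upper horizontal lines have height at most $a$. At least $N$ more have height strictly between $a$ and $a'$. Hence at least $r$ upper values are below $a'$ at $\tau'$, a contradiction.

The largest lower value stays in $[0,1]$. At most one lower value is positive at any $\tau$, so the others lie in $[-4N,0]$. The same counting argument applies to them.

*Step 3: the instance for costs.* Raise family $l$ by $(N+1-l)(8N+3)$. The families now occupy disjoint positive bands, with family 1 on top. There are at most $N(8N^2+2N+2)\le12N^3$ lines. A positive affine function on $J$ is a positive combination of the distances to the two ends of $J$, so each line is the cost function of a scenario.

By Steps 1 and 2, there are ranks $k_1<\dots<k_N$ such that $\hat C^{k_l}$ equals $f_l$ plus a constant. Every other $\hat C^k$ varies by at most 1.

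*Step 4: the instance for regrets.* Give each horizontal line the slope $\varepsilon/N$, changing its values on $J$ by at most $\varepsilon$. Attach an edge of length $\Lambda$ at each end of $J$. Extend each increasing line linearly down to 0 at the far left node, and with slope $\Lambda$ to the right of $J$. Extend the decreasing lines symmetrically.

For large $\Lambda$, these functions are convex and have minimum 0. Each is a cost function up to an additive constant: give each inner node half the increase in slope at that node as its weight, and obtain the remaining linear term from one end node. The functions are therefore regret functions.

Call a point *far* if its distance from $J$ exceeds $\varepsilon/4$. Its largest regret is at least $\Lambda\varepsilon/4$. For large $\Lambda$, it is beaten at rank 1 by every point of $J$. At a point that is not far, each regret is at least its value at the nearest point of $J$, minus $\varepsilon$.

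*Step 5: comparison with $Z$.* In both instances, let $\iota(z^i)$ be the point $i$. Let $\pi(x)=z^i$, where $i\in\{1,\dots,N\}$ is nearest to $x$. For far points, condition (a) of Property 3.1 holds by Step 4, and (b) holds by asymmetry.

For any other point $x$ with $\pi(x)=z^i$, and any $i'\in\{1,\dots,N\}$, equation (4.1) and Steps 2–4 give

$$\hat C^k(x)-\hat C^k(i')\ \ge\ \begin{cases}z^i_l-z^{i'}_l-3\varepsilon&\text{if }k=k_l,\\ -1-3\varepsilon&\text{at all other ranks.}\end{cases}\tag{4.2}$$

Suppose that $z^{i'}\succ z^i$, that is, $i'\to i$. The right side of (4.2) then exceeds $-\alpha$ at every rank and exceeds $\beta$ at rank $k_{i'}$. So the point $i'$ beats $x$, which proves (a).

Suppose that $x$ beats the point $i'$. The left side is then less than $-\beta$ at some rank. This forces $z^i_l-z^{i'}_l=-2$ for some $l$, hence $l=i$ and $i\to i'$. This proves (b), and Property 3.1 completes the proof. □

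### 4.3. The bound for trees

**Theorem 4.1.** *For costs and for regrets, every tree with $q\ge2$ scenarios has a shortlist of size $O(\log q)$. If $\alpha\le\beta<2\alpha$, some paths with at most four nodes and at most $q$ scenarios have*

$$\gamma\ \ge\ \big(\tfrac13-o(1)\big)\log_2q.$$

*Proof.* The upper bound is Lemma 4.3, which remains valid when $\beta$ increases. For the lower bound, apply Lemma 4.4 to the tournaments of Erdős [4] recalled in Section 2. □

The robust set can be computed in polynomial time [8]. A smallest shortlist is unlikely to be as easy to compute.

**Corollary 4.1.** *For costs and $\beta=\alpha$, no polynomial algorithm finds a smallest shortlist, even on a single edge, unless the Exponential Time Hypothesis fails.*

*Proof.* The construction of Lemma 4.4 takes polynomial time, and $\pi$ sends a smallest shortlist to a minimum dominating set of $H$. Megiddo and Vishkin [10] proved that a polynomial algorithm for the latter problem would decide CNF satisfiability with $v$ variables in time $2^{O(\sqrt v)}$ times a polynomial in the length of the formula. □

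## 5. Shortlists for the 1-median problem on general graphs

On general graphs, every example of Section 3 can be realized without adding scenarios.

**Lemma 5.1.** *Let $q\ge2$ and let $Z\subset\mathbb R^q$ be finite and nonempty. Some network with $|Z|+4q$ nodes and $q$ scenarios has $\gamma=\gamma(Z)$, both for costs and for regrets.*

*Proof.* Assume that the vectors of $Z$ are sorted and nonnegative, and choose $L>\beta+\max_{z\in Z}z_1$. For each $s$, let $o^s$ be the vector with entry 0 in position $s$ and $L$ elsewhere.

The *sites* are the vectors of $Z\cup\{o^1,\dots,o^q\}$. The *customers* are the pairs $(s,r)$ with $1\le s\le q$ and $1\le r\le3$. Join each site $z$ to each customer $(s,r)$ by an edge of length $3L+z_s\in[3L,4L]$. Scenario $s$ gives weight $\frac13$ to its three customers and weight 0 to all other nodes.

Every edge is a shortest path, since any other route between its ends has length at least $9L$. So a site $z$ has cost $C^s(z)=3L+z_s\le4L$.

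Distinct customers are at distance at least $6L$, so every customer has cost at least $4L$ in every scenario. By concavity, every point $x$ of an edge at the site $z$ satisfies

$$C^s(x)\ge C^s(z)\quad\text{for all }s. \tag{5.1}$$

The minimum of $C^s$ is thus $3L$, attained at $o^s$. Costs and regrets differ by this common constant, so they define the same relation.

Let $\iota(z)$ be the site $z$. If $x$ lies on an edge at some $z\in Z$, let $\pi(x)$ be one such $z$. Conditions (a) and (b) of Property 3.1 then follow from (5.1) and monotonicity.

Any other point $x$ lies on an edge at some $o^s$. Its largest cost is at least $4L$, so every site of $Z$ beats it at rank 1. Both conditions then hold for any choice of $\pi(x)$. □

**Theorem 5.1.** *Let $q\ge2$. The following statements hold for costs and for regrets.*

*(i) Over all networks with $q$ scenarios, the largest value of $\gamma$ lies between $\frac18q^{1/j}$ and $2\lceil q^{1/j}\rceil$, where $j=\lfloor\beta/\alpha\rfloor$. If $\beta=\alpha$, it lies between $\lceil q/2\rceil$ and $q$.*

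*(ii) Let $\alpha\le\beta<2\alpha$ and $n\ge4$. Over all networks with at most $n$ nodes and at most $q$ scenarios, the largest value of $\gamma$ is $\Theta(\min\{q,\log nq\})$.*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 5.1.

For the upper bound in (ii), Lemma 3.2 gives $\gamma\le q$. Lemma 4.2, applied to the $m\le n^2$ edges, gives $\gamma=O(\log nq)$.

For the lower bound, let $r=\min\{q,\lfloor\log_4n\rfloor\}$. If $r\ge3$, Lemmas 3.3 and 5.1 give a network with $r$ scenarios, at most $3^r+4r\le4^r\le n$ nodes, and $\gamma\ge r/8$. For $r\le2$ the bound $\gamma\ge r/8$ is trivial. Theorem 4.1 gives another instance with $\gamma=\Omega(\log q)$. The larger of these two bounds is $\Omega(\min\{q,\log nq\})$. □

## 6. Conclusions and perspectives

When the lexicographic α-robust set is empty, a shortlist still gives a guarantee at the chosen tolerance. In the worst case, its size must grow with the number of scenarios. The growth is logarithmic on trees, whatever their size, and linear on general networks. On general networks, a second threshold lowers the order of growth only when it reaches the next integer multiple of $\alpha$.

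Three questions remain open.

1. For $\beta=\alpha$, a factor 2 separates the bounds $\lceil q/2\rceil$ and $q$. What is the exact worst case?
2. The proof of Lemma 4.2 uses a limit. Can a shortlist of size $O(\log q)$ be found on a tree in polynomial time?
3. The lower bound for trees requires $\beta<2\alpha$. What is the worst case on trees for larger $\beta$?

## Appendix

*Proof of Lemma 4.1.* Write $a_k(\tau)=a_k(0)+\tau\sigma_k$ and $a'_k(\tau)=a'_k(0)+\tau\sigma'_k$ for the disutility vectors along rays $a$ and $a'$. Choose first $\rho>0$ and then $\eta\in(0,\rho)$ so small that the following hold for all rays $a,a'$, possibly equal, and all ranks $k$.

1. If $a_k(0)-a'_k(0)-\alpha\neq0$, then $a_k(\tau)-a'_k(\tau')-\alpha$ has the same sign for all $\tau,\tau'\in[0,\rho]$.
2. If $\sigma'_k\ne0$, then $\eta|\sigma_k|<\rho|\sigma'_k|$.

Say that $a$ *guards* $a'$ if no point $a'(\tau')$ with $0<\tau'<\eta$ beats both $a(0)$ and $a(\rho)$. By condition 1, each ray guards itself. We claim that, of any two rays, one guards the other.

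Otherwise there are $\tau,\tau'\in(0,\eta)$ such that

$$a'(\tau')\succ a(0),\qquad a'(\tau')\succ a(\rho),\qquad a(\tau)\succ a'(0),\qquad a(\tau)\succ a'(\rho).$$

Let $k$ be the smallest winning rank in these four comparisons. By symmetry, we may assume that it belongs to one of the first two. Then, for some $\lambda\in\{0,\rho\}$,

$$a_k(\lambda)-a'_k(\tau')>\alpha,\qquad a_k(\tau)-a'_k(0)\le\alpha,\qquad a_k(\tau)-a'_k(\rho)\le\alpha.$$

Condition 1 forces $a_k(0)-a'_k(0)=\alpha$. The three inequalities become

$$\lambda\sigma_k>\tau'\sigma'_k,\qquad\sigma_k\le0,\qquad\tau\sigma_k\le\rho\sigma'_k.$$

The first two give $\sigma'_k<0$. The third then gives $\tau|\sigma_k|\ge\rho|\sigma'_k|$, contrary to condition 2. This proves the claim.

By averaging, every nonempty set of rays contains one that guards at least half of the set. Select such a ray, remove the rays it guards, and repeat. At most $1+\log_2N$ rays are selected. Their points $a(0)$ and $a(\rho)$ form the required set $D'$. □

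## References

[1] N. Alon, G. Brightwell, H.A. Kierstead, A.V. Kostochka and P. Winkler, Dominating sets in $k$-majority tournaments. *J. Combin. Theory Ser. B* **96** (2006) 374–387.

[2] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta and H. Wu, Large supports are required for well-supported Nash equilibria, in *Proc. APPROX/RANDOM* (2015).

[3] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** (1989) 387–421.

[4] P. Erdős, On a problem in graph theory. *Math. Gaz.* **47** (1963) 220–223.

[5] S. Gupta, J. Moondra and M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230 (2023).

[6] E. Hartman, A. Hassidim, Y. Aumann and E. Segal-Halevi, Leximin approximation: from single-objective to multi-objective. arXiv:2303.12506 (2023).

[7] M. Henzinger, C. Peale, O. Reingold and J.H. Shen, Leximax approximations and representative cohort selection. arXiv:2205.01157 (2022).

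[8] R. Kalaï, M.A. Aloulou, Ph. Vallin and D. Vanderpooten, Lexicographic α-robustness: an application to the 1-median problem. *RAIRO-Oper. Res.* **44** (2010) 119–138.

[9] P. Manzini and M. Mariotti, Choice by lexicographic semiorders. *Theor. Econ.* **7** (2012) 1–23.

[10] N. Megiddo and U. Vishkin, On finding a minimum dominating set in a tournament. *Theoret. Comput. Sci.* **61** (1988) 307–316.

[11] B. Roy, Classement et choix en présence de points de vue multiples (la méthode ELECTRE). *Rev. Française Informat. Recherche Opérationnelle* **2** (1968) 57–75.

[12] A. Tversky, Intransitivity of preferences. *Psychol. Rev.* **76** (1969) 31–48.
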